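# A MAXIMUM PRINCIPLE FOR NULL CONTROLLABLE SEMILINEAR SYSTEMS WITH STATE CONSTRAINTS, VALID FOR ALMOST EVERY CONTROL BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time optimal problems for semilinear parabolic systems whose linearizations are null controllable in arbitrarily short time. The control and state constraints are convex, and the state constraint is inactive at both ends of the trajectory. For any target and almost every control bound, all optimal controls satisfy Pontryagin's maximum principle with a nonzero costate. Exceptional bounds can occur. There are none when the one dimensional heat equation with a homogeneous superlinear term is driven to zero by a Neumann control.

*Keywords:* time optimal control, maximum principle, point targets, state constraints, boundary control.

**1. Introduction.** Fattorini [6, Theorem 3.1] proved the maximum principle for time optimal control of $y'=Ay+Bu$ under a state constraint. The target must lie in the domain $D(K)$ of an auxiliary operator, and for a point target all of $D(K)$ must be reachable. The operator $B$ is bounded, the control set has interior points, and the costate may vanish identically. Remark 10.2 of [6] asks whether any maximum principle survives when a term $f(y(t,x))$ is added to a heat equation with scalar control. The obstacle is that the solution map is not known to be differentiable in the norm of $D(K)$.

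Later linear theory uses costates that may blow up at the final time, or that exist only on subintervals; see [7], [14], [17], [18]. General nonlinear theory rests on finite codimensionality conditions [10], [11], which fail for heat equations with point targets in the usual state spaces. The bang-bang property can be obtained from null controllability without any costate [12], [13]. We know of no published maximum principle for semilinear heat equations with bounded boundary controls and a point target.

We treat the system $y'=Ay+f(y)+Bu$ with control constraint $u(t)\in rU$. The operator $B$ may be unbounded and the convex set $U$ may have empty interior. We assume that the linearizations near the end of the trajectory are null controllable in short time, and that both endpoints are interior to the state constraint set. Nothing else is asked of the target. Under these assumptions, the maximum principle with nonzero costate can fail only if the minimal time, as a function of $r$, has right derivative $-\infty$. Hence it holds for almost every $r$. For linear systems and point targets there is at most one exceptional $r$ (Section 3), and this exception does occur (Section 7).

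Section 5 applies the theorem to Neumann boundary control in any dimension, with any $f\in C^1$ and with pointwise state constraints. Section 6 removes the exceptional set for the one dimensional problem with target zero and nonlinearities such as $y^2$ or $\pm y^3$. Section 7 answers the question in [6] for nonlinearities that are linear near the target.

Several ingredients are borrowed. Monotonicity of a value function is used by Clarke [3] and by Bonnans and Casas [2] to obtain normal multipliers for almost all levels of an inequality constraint. Here, instead, we vary the control bound to produce a multiplier for the target condition. Converting spare control into a gain of time is the mechanism of [12], [13]. Condition (ii) of Theorem 3.1 is a local form of Schmidt's slackness condition for the linear heat equation [16].

**2. Preliminaries.** We study

$$y'(t)=Ay(t)+f(y(t))+Bu(t),\qquad y(0)=\zeta, \tag{2.1}$$

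under the following assumptions. We write $(F,E)$ for the space of bounded operators from $F$ into $E$.

(a) $E$ and $F$ are real separable Banach spaces and $F$ is reflexive. $A$ generates a strongly continuous, compact, analytic semigroup $S(t)$ in $E$. The map $f:E\to E$ is continuously Fréchet differentiable.

(b) $B$ is given through operators $S(t)B\in(F,E)$, $t>0$, such that $S(t)(S(s)B)=S(t+s)B$ and $\|S(t)B\|\le Ct^{-\alpha}$ for $t\le1$, where $0\le\alpha<1$. Any $B\in(F,E)$ qualifies.

(c) $U\subseteq F$ is bounded, closed and convex, with $0\in U$. The set $M\subseteq E$ is closed and convex, with $\zeta\in\operatorname{Int}M$.

Controls are bounded, strongly measurable $F$-valued functions. Trajectories are continuous solutions of

$$y(t)=S(t)\zeta+\int_0^tS(t-\tau)f(y(\tau))\,d\tau+\int_0^tS(t-\tau)Bu(\tau)\,d\tau. \tag{2.2}$$

The target $Y\subseteq E$ is any set not containing $\zeta$. For $r>0$, problem $P(r)$ is to reach $Y$ in least time subject to

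$$u(t)\in rU\ \text{ a.e.},\qquad y(t)\in M. \tag{2.3}$$

Its infimum $T(r)\in[0,\infty]$ is a nonincreasing function of $r$.

Let $\bar u$ be an optimal control for $P(r)$, with trajectory $\bar y(\cdot)$ and time $\bar t=T(r)$. For a continuous $E$-valued function $e(\cdot)$, consider

$$w'=Aw+Q_e(t)w+Bv,\qquad Q_e(t)=\int_0^1f'(\bar y(t)+\theta e(t))\,d\theta. \tag{2.4}$$

The case $e=0$ is the *linearized equation*. Our last assumption is

(d) $\bar y(\bar t)\in\operatorname{Int}M$, and there are $t_0<\bar t$ and $\delta_0>0$ with the following property. For $t_0\le s<s'<\bar t$ there is $C=C(s,s')$ such that, whenever $\sup\|e(t)\|\le\delta_0$ and $\xi\in E$, some control with $v(t)\in C\|\xi\|U$ drives (2.4) from $w(s)=\xi$ to $w(s')=0$.

If $f=0$ and $0\in\operatorname{Int}U$, the second part of (d) is null controllability in arbitrary time with bounded controls. Increasing $t_0$ and decreasing $\delta_0$, we may suppose that $t_0>0$, that $\bar y(t)\in\operatorname{Int}M$ on $[t_0,\bar t]$, and that $f'$ is bounded within distance $\delta_0$ of the trajectory.

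Let $\Phi(t,s)$ be the evolution operator of $w'=Aw+Q_0(t)w$, and put

$$\Phi(t,s)B=S(t-s)B+\int_s^t\Phi(t,\tau)Q_0(\tau)S(\tau-s)B\,d\tau .$$

Then $\|\Phi(t,s)B\|\le C(t-s)^{-\alpha}$, and solutions of the linearized equation satisfy

$$w(t)=\Phi(t,s)w(s)+\int_s^t\Phi(t,\tau)Bv(\tau)\,d\tau. \tag{2.5}$$

The solution with $w(0)=0$ is denoted by $w_v$.

The dual of $C(0,\bar t;E)$ is the space $\Sigma(0,\bar t;E^*)$ of measures $\mu(dt)=n(t)|\mu|(dt)$, with $|\mu|$ finite and $n(\cdot)$ bounded and $E$-weakly measurable. We write $\mu\in N_{M(\bar t)}(\bar y)$ if $\int\langle\mu(dt),y(t)-\bar y(t)\rangle\le0$ for all continuous $M$-valued $y(\cdot)$. Such a measure vanishes on the relatively open set where $\bar y(t)\in\operatorname{Int}M$ [6, Lemma 5.1]. In particular, it vanishes near $0$ and on $[t_0,\bar t]$.

A solution of the adjoint equation

$$dz(t)=-(A+f'(\bar y(t)))^*z(t)\,dt-\mu(dt)\qquad(0\le t<\bar t) \tag{2.6}$$

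is a function $z:[0,\bar t)\to E^*$ such that

$$z(s)=\Phi(t,s)^*z(t)+\int_{(s,t]}\Phi(\tau,s)^*\mu(d\tau)\qquad(0\le s<t<\bar t), \tag{2.7}$$

the integral being taken $E$-weakly. No value is assigned at $\bar t$. We define $B^*z(s)\in F^*$ by the right side of (2.7) with $\Phi B$ in place of $\Phi$. Since $\alpha<1$, this makes sense for almost all $s$, does not depend on $t$, and has integrable norm on compact subsets of $[0,\bar t)$. Fubini's theorem and (2.5) give

$$\langle z(t),w(t)\rangle+\int_{(s,t]}\langle\mu(d\tau),w(\tau)\rangle=\langle z(s),w(s)\rangle+\int_s^t\langle B^*z,v\rangle\,d\tau. \tag{2.8}$$

The first lemma is the usual fixed point argument for local controllability to trajectories; compare [9].

**Lemma 2.1.** *Let $t_0\le s<s'<\bar t$. For small $\|\xi\|$ there is $v(t)\in C(s,s')\|\xi\|U$ such that $\bar u+v$ drives (2.1) from $\bar y(s)+\xi$ at time $s$ to $\bar y(s')$ at time $s'$. The trajectory stays within $C'\|\xi\|$ of $\bar y$.*

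*Proof.* Consider all solutions of (2.4) on $[s,s']$ with $w(s)=\xi$, $\|e\|\le\delta_0$ and $v(t)\in C\|\xi\|U$. Gronwall's inequality bounds them by $C'\|\xi\|$, which we take to be at most $\delta_0$. The operators $S(t)$ and $S(t)B$ are compact, norm continuous for $t>0$, and integrable in norm. By the Arzelà–Ascoli theorem, the closed convex hull $D$ of these solutions is compact in $C(s,s';E)$.

Assign to $e\in D$ the set of those solutions for $Q_e$ that also satisfy $w(s')=0$. This set is convex, and it is nonempty by (d). The assignment has closed graph. Indeed, if $e_n\to e$ and $w_n\to w$, then $Q_{e_n}w_n\to Q_ew$ pointwise and boundedly. A subsequence of the controls converges weakly in $L^p(s,s';F)$, $1/(1-\alpha)<p<\infty$, and the limit obeys the same constraint. So we can pass to the limit in the integral equation.

The Kakutani–Fan–Glicksberg theorem gives a fixed point $w$. Since $Q_ww=f(\bar y+w)-f(\bar y)$, the function $\bar y+w$ is the required trajectory. ∎

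We vary the duration by a change of time scale, as in [15].

**Lemma 2.2.** *Let $0<a<\bar t$. There is $w_*\in C(0,a;E)$ with the following property. Let $v$ be a control, $\eta>0$ and $\theta=1-\eta h/a$. For small $h>0$, the trajectory $y_h$ from $\zeta$ with control $(\bar u+hv)(t/\theta)$ exists on $[0,a-\eta h]$, and*

$$y_h(\theta t)=\bar y(t)+h\big(w_v(t)+\eta w_*(t)\big)+o(h)\quad\text{uniformly on }[0,a]. \tag{2.9}$$

*Likewise, the trajectory on $[a,\bar t]$ with initial state $\bar y(a)+h\xi+o(h)$ and control $\bar u+hv$ is $\bar y+hw+o(h)$, where $w$ solves the linearized equation with $w(a)=\xi$.*

*Proof.* The trajectory with control $u(t/\theta)$, evaluated at $\theta t$, solves

$$y(t)=S(\theta t)\zeta+\int_0^t\theta S(\theta(t-\tau))f(y(\tau))\,d\tau+\int_0^t\theta S(\theta(t-\tau))Bu(\tau)\,d\tau .$$

By analyticity, $tAS(t)\zeta$ is continuous for $t\ge0$, and on bounded intervals $\|tAS(t)\|\le C$ and $\|tAS(t)B\|\le Ct^{-\alpha}$. Hence the right side is a $C^1$ function of $(\theta,u,y)\in(\frac12,2)\times L^\infty(0,a;F)\times C(0,a;E)$. Its derivative in $y$ is a Volterra operator, so the implicit function theorem applies at $(1,\bar u,\bar y)$. Take $w_*=-a^{-1}\partial y/\partial\theta$. The second statement follows in the same way, with the initial state as parameter. ∎

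**3. The maximum principle.** A *multiplier* for $\bar u$ is a pair $(\mu,z)$, where $\mu\in N_{M(\bar t)}(\bar y)$ and $z$ is a solution of (2.6) *which is not almost everywhere zero*, such that

$$\langle B^*z(t),\bar u(t)\rangle=\min_{v\in rU}\langle B^*z(t),v\rangle\quad\text{a.e. in }(0,\bar t), \tag{3.1}$$

$$\int_0^{\bar t}|\langle B^*z(t),\bar u(t)\rangle|\,dt<\infty. \tag{3.2}$$

If $0\in\operatorname{Int}U$, then (3.2) says that $\|B^*z(\cdot)\|$ is integrable up to $\bar t$, as in [6].

**Theorem 3.1.** *Let $\bar u$ be optimal for $P(r)$ and assume (a)–(d). Then $\bar u$ has a multiplier in each of the following cases.*

(i) $\displaystyle\liminf_{h\to0+}\frac{T(r)-T(r+h)}h<\infty$.

(ii) *Near $\bar y(\bar t)$, the map $f$ coincides with a continuous affine map $f_1$. Moreover, for some $r'<r$, the point $\bar y(\bar t)$ is the endpoint of a trajectory of $y'=Ay+f_1(y)+Bu$ of positive duration with $u(t)\in r'U$. This trajectory may start anywhere and need not stay in $M$.*

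**Corollary 3.2.** *Assume (a)–(c), and assume (d) for every optimal trajectory of every $P(r)$. Then the set of $r$ for which some optimal control has no multiplier has measure zero. If $f$ is affine and $Y$ is a point, this set contains at most the number $\inf\{r:T(r)<\infty\}$.*

*Proof.* The monotone function $T$ is differentiable almost everywhere on the half-line where it is finite, so (i) gives the first statement. For the second, apply (ii) with any trajectory feasible for $P(r')$, $r'<r$. ∎

Theorem 3.1 rests on two lemmas describing what is possible when no multiplier exists. In the rest of this section we write $U$ for $rU$, so that $r=1$, and we fix $a\in(t_0,\bar t)$.

A *variation* is a triple $(\lambda,\kappa,v)$, where $\lambda>0$, $\kappa\ge0$, and $v$ is a control vanishing near $\bar t$ such that, almost everywhere,

$$v(t)\in\lambda(U-\bar u(t))\quad(t\le a),\qquad v(t)\in\lambda(U-\bar u(t))+\kappa U\quad(t>a).$$

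Since $U$ is convex, sums and positive multiples of variations are variations.

**Lemma 3.3.** *Suppose $\bar u$ has no multiplier. Let $e_0\in C(0,a;E)$, $\xi_0\in E$ and $\varepsilon_0>0$. Then there is a variation with $\kappa<\varepsilon_0$ such that*

$$w_v(t)+e_0(t)\in\lambda(\operatorname{Int}M-\bar y(t))\quad(0\le t\le a), \tag{3.3}$$

$$w_v(t)+\Phi(t,a)\xi_0=0\quad\text{for $t$ near }\bar t. \tag{3.4}$$

*Proof.* Let $G$ be the vector space of solutions of $w'=Aw+Q_0(t)w$ on intervals $[s,\bar t)$, two solutions being identified if they agree near $\bar t$. This space takes the place of $D(K)$, and we give it no topology. Let $J_s\xi\in G$ be the class of $\Phi(\cdot,s)\xi$. Every element of $G$ has this form with $a\le s<\bar t$, and $J_s=J_t\Phi(t,s)$ for $s<t<\bar t$. Each variation determines a class $[w_v]\in G$.

Let $\mathcal C\subseteq C(0,a;E)\times G\times\mathbb R$ consist of the triples $(e,\gamma,\varepsilon)$ for which some variation satisfies

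$$w_v+e\in\lambda(\operatorname{Int}M-\bar y)\ \text{ on }[0,a],\qquad[w_v]+\gamma=0,\qquad\kappa<\varepsilon .$$

This is a convex cone. We must show that it contains $x_0=(e_0,J_a\xi_0,\varepsilon_0)$.

Let $O$ be the open set of $e\in C(0,a;E)$ with $\bar y+e\in\operatorname{Int}M$ on $[0,a]$. It contains $\delta e_*$ for $0<\delta\le1$, where $e_*=\zeta-\bar y$. Take the control given by (d) on $[s,(s+\bar t)/2]$ and extend it by zero. This shows that, for suitable constants $C_s$,

$$(e,J_s\xi,\varepsilon)\in\mathcal C\qquad(e\in O,\ \ a\le s<\bar t,\ \ \varepsilon>C_s\|\xi\|). \tag{3.5}$$

Also, for every variation,

$$(\delta e_*-w_v,\,-[w_v],\,\varepsilon)\in\mathcal C\qquad(0<\delta\le\lambda,\ \ \varepsilon>\kappa). \tag{3.6}$$

By (3.5), $(e_*,0,1)$ is an internal point of $\mathcal C$. Suppose $x_0\notin\mathcal C$. The algebraic separation theorem [4, V.1.12] gives a nonzero linear functional

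$$\Lambda(e,\gamma,\varepsilon)=c\varepsilon-\mu(e)-\ell(\gamma)$$

with $\Lambda\ge0$ on $\mathcal C$ and $\Lambda(x_0)\le0$. We construct a multiplier from it.

Taking $\xi=0$ in (3.5), we get $c\ge0$ and $\mu\le0$ on $O$. A linear functional bounded above on an open set is continuous, so $\mu$ is a measure on $[0,a]$. The closure of $O$ contains $y-\bar y$ for every continuous $M$-valued $y$. Hence $\mu$, extended by zero, belongs to $N_{M(\bar t)}(\bar y)$.

Next take $e=\delta e_*$ in (3.5) and let $\delta\to0$. We obtain $\ell(J_s\xi)\le cC_s\|\xi\|$. Thus $z(s)=\ell\circ J_s$ belongs to $E^*$ for $s\ge a$, and (2.7) holds on $[a,\bar t)$. For $s<a$ define $z(s)$ by (2.7) with $t=a$. Then $z$ solves (2.6). By (2.8) and (3.6), every variation satisfies

$$\int_0^{\bar t}\langle B^*z,v\rangle\,dt=\mu(w_v)+\ell([w_v])\ge-c\kappa. \tag{3.7}$$

Use (3.7) with $\kappa=0$ and $v=\chi_D\,(u-\bar u)$, where $D$ is any measurable set bounded away from $\bar t$ and $u$ runs through a countable dense subset of $U$. This gives (3.1). In particular $\langle B^*z,\bar u\rangle\le0$, since $0\in U$. Now use (3.7) with $\kappa=1$ and $v=\chi_{(a,t)}\bar u$. We obtain $\int_a^t|\langle B^*z,\bar u\rangle|\le c$ for all $t<\bar t$, which gives (3.2).

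It remains to show that $z$ is not almost everywhere zero. We have $(\mu,\ell)\ne0$, since otherwise $c>0$ and $\Lambda(x_0)=c\varepsilon_0>0$. If $\ell\ne0$, then $z(s)\ne0$ for some $s\ge a$, and by (2.7) for all later times.

Suppose instead that $\ell=0$ and $z=0$ almost everywhere. Any $w\in C^1([0,a];D(A))$ with $w(0)=0$ equals $\int_0^t\Phi(t,s)g(s)\,ds$, where $g=w'-Aw-Q_0w$. Hence $\mu(w)=\int_0^a\langle z,g\rangle\,ds=0$. By density, $\mu$ is concentrated at $t=0$. But $\mu$ vanishes near $0$, so $\mu=0$, which we have excluded.

Thus $(\mu,z)$ is a multiplier, contrary to hypothesis. ∎

The next lemma shows that, without a multiplier, an arbitrarily small first order increase of the bound pays for any first order gain of time and any first order jump of the state.

**Lemma 3.4.** *Suppose $\bar u$ has no multiplier. Let $\xi\in E$, $\eta>0$, $\varepsilon>0$, and put $\theta=1-\eta h/a$. Then there are $W\in C(0,a;E)$ and, for small $h>0$, trajectories $y_h$ on $[0,a-\eta h]$ with the following properties.*

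1. *$y_h$ starts at $\zeta$, has control in $U$, stays in $M$, and satisfies $y_h(\theta t)=\bar y(t)+hW(t)+o(h)$ uniformly on $[0,a]$.*
2. *Let $\varphi_h=y_h(\theta a)+h\xi+o(h)$. For small $h$ there is a trajectory $\tilde y_h$ on $[a,\bar t]$ from $\varphi_h$ to $\bar y(\bar t)$, with control in $(1+\varepsilon h)U$, such that $\tilde y_h=\bar y+O(h)$ uniformly.*

*Proof.* Apply Lemma 3.3 with $e_0=\eta w_*$, $\xi_0=\eta w_*(a)+\xi$ and $\varepsilon_0=\varepsilon$. Put $W=w_v+\eta w_*$ and take $y_h$ from Lemma 2.2. If $h\lambda\le1$, convexity gives $\bar u+hv\in U$ on $[0,a]$ and $\bar u+hv\in(1+\kappa h)U$ afterwards. By (3.3), the range of $\bar y+W/\lambda$ is a compact subset of $\operatorname{Int}M$. Therefore

$$y_h(\theta t)=(1-h\lambda)\bar y(t)+h\lambda\big(\bar y(t)+W(t)/\lambda+o(1)\big)\in M$$

for small $h$. This proves the first property.

We have $\varphi_h=\bar y(a)+h(W(a)+\xi)+o(h)$. The linearized solution with initial value $W(a)+\xi$ and control $v$ is $w_v+\Phi(\cdot,a)\xi_0$. By (3.4), this solution and $v$ both vanish on some interval $[s,\bar t)$. By Lemma 2.2, the control $\bar u+hv$ brings $\varphi_h$ to $\bar y(s)+o(h)$ at time $s$.

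Fix $s'\in(s,\bar t)$. By Lemma 2.1, a control in $(1+o(h))U$ then brings the state exactly to $\bar y(s')$. From there we use $\bar u$. ∎

*Proof of Theorem 3.1.* Suppose there is no multiplier.

(i) Use Lemma 3.4 with $\xi=0$, $\varepsilon=1$ and $\varphi_h=y_h(\theta a)$. Since $\bar y\in\operatorname{Int}M$ on $[a,\bar t]$, the trajectory $\tilde y_h$ stays in $M$. The system is autonomous, so $y_h$ followed by $\tilde y_h$ is feasible for $P(1+h)$. Hence $T(1+h)\le T(1)-\eta h$ for all small $h$. As $\eta$ is arbitrary, this contradicts (i).

(ii) Let $y_1$ be the trajectory in (ii), translated so that it ends at time $\bar t$. Choose $a$ so close to $\bar t$ that $y_1$ is defined on $[a,\bar t]$ and $f=f_1$ in a neighborhood of $\bar y([a,\bar t])$. Use Lemma 3.4 with $\eta=1$, $\varepsilon=1-r'$, $\xi=\bar y(a)-y_1(a)$ and

$$\varphi_h=\frac{y_h(\theta a)-hy_1(a)}{1-h}=y_h(\theta a)+h\xi+o(h).$$

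The function $(1-h)\tilde y_h+hy_1$ goes from $y_h(\theta a)$ to $\bar y(\bar t)$. It is within $O(h)$ of $\bar y$, so it stays in $M$ and is a trajectory of (2.1). Its control lies in $U$, because

$$(1-h)(1+\varepsilon h)+hr'=1-\varepsilon h^2.$$

Thus $Y$ is reached in time $\bar t-h$ under the constraints of $P(1)$, a contradiction. ∎

**4. Nontriviality and the linear case.** In the presence of state constraints, a nonzero costate might still have $B^*z=0$. A Slater condition rules this out.

**Theorem 4.1.** *Assume (a)–(d), and let $(\mu,z)$ be a multiplier. Suppose that for some control $u(t)\in rU$,*

$$\bar y(t)+w_{u-\bar u}(t)\in\operatorname{Int}M\qquad(0\le t\le t_0). \tag{4.1}$$

*Then the minimum in (3.1) is negative on a set of positive measure in every interval close enough to $\bar t$.*

*Proof.* Suppose $z=0$ on $[t_0,\bar t)$. Then $\mu\ne0$. A nonzero functional that is nonpositive on an open set is negative there, so (4.1) gives $\int\langle\mu(dt),w_{u-\bar u}\rangle<0$. This contradicts (2.8) and (3.1).

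Hence $z(s)\ne0$ for all $s$ near $\bar t$. Applying (2.8) to the control in (d), we get

$$\|z(s)\|\le r^{-1}C(s,s')\int_s^{s'}|\langle B^*z,\bar u\rangle|\,dt,$$

and the conclusion follows. ∎

If the state constraint is never saturated, (4.1) holds with $u=\bar u$.

**Remark 4.2.** Let $f=0$, $r=1$, $0\in\operatorname{Int}U$ and $Y=\{y_1\}$. Then the target hypothesis of [6, Theorem 3.1] implies (ii). That hypothesis says that $y_1\in D(K)$, where $K$ commutes with $S(t)$, and that the reachable set at some time $\tilde t$ contains a ball of $D(K)$.

Taking differences, we see that each $g\in D(K)$ is reached from $0$ in time $\tilde t$ by a control of norm at most $C\|Kg\|$. Choose $g=y_1-S(\delta)y_1$, so that $Kg\to0$ as $\delta\to0$, and let $w$ be the corresponding trajectory. On $[\tilde t-\delta,\tilde t]$, the trajectory $S(t-\tilde t+\delta)y_1+w(t)$ ends at $y_1$. For small $\delta$ its control lies in $U/2$.

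**Remark 4.3.** For point targets, our assumption that both endpoints lie in $\operatorname{Int}M$ excludes only cases where [6, Theorem 3.1] is trivially true. Let $n\ne0$ be normal to $M$ at the target. Then $\mu=n\delta_{\bar t}$, with final value $-n$, satisfies that theorem with zero costate. If $n$ is normal at $\zeta$, then $\mu=n\delta_0$, with final value $0$, gives a costate vanishing for $t>0$.

**5. Applications to boundary control.** Let $\Omega\subset\mathbb R^m$ be a bounded connected smooth domain with boundary $\Gamma$. Let $\Gamma_0\subseteq\Gamma$ be nonempty and relatively open, and let $f\in C^1(\mathbb R)$. Consider

$$y_t=\Delta y+f(y)\ \text{ in }\Omega,\qquad\partial_\nu y=\chi_{\Gamma_0}u\ \text{ on }\Gamma,\qquad|u(t,x)|\le r, \tag{5.1}$$

in $E=C(\overline\Omega)$. The set $M$ is closed and convex; for instance, it may express the constraint $|y(t,x)|\le1$.

**Theorem 5.1.** *Let $\zeta\in\operatorname{Int}M$ and $Y\subseteq\operatorname{Int}M\setminus\{\zeta\}$. For all $r$ outside a null set, which depends on the data, every time optimal control for (5.1) has a multiplier. The boundary value $B^*z$ of the costate belongs to $L^1((0,\bar t)\times\Gamma_0)$, and*

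$$\bar u(t,x)=-r\operatorname{sign}z(t,x)\quad\text{a.e. on the part of }(0,\bar t)\times\Gamma_0\text{ where }z\ne0. \tag{5.2}$$

*Under (4.1), this part has positive measure.*

*Proof.* Take $F=L^{m+1}(\Gamma_0)$ and let $U\subset F$ be the unit ball of $L^\infty(\Gamma_0)$. The Neumann heat semigroup is compact and analytic in $E$. If $N$ is its kernel, then $S(t)Bu=\int_{\Gamma_0}N(t,\cdot,x')u(x')\,d\sigma(x')$. The Gaussian bound for $N$ gives (b) with $\alpha=\frac12+\frac{m-1}{2(m+1)}$.

Each $Q_e$ is multiplication by a function $c(t,x)$, bounded uniformly in $e$. By Corollary 3.2 and Theorem 4.1, it suffices to verify (d) for such potentials.

We use the following result [8]. Let $\tilde\Omega$ be a bounded connected smooth domain and $\omega\subset\tilde\Omega$ a nonempty open set. The equation $w_t=\Delta w+cw+\chi_\omega g$, $\partial_\nu w=0$, can be driven from any $w^0\in L^2$ to zero in any prescribed time, with $\|g\|_{L^2}\le C\|w^0\|_{L^2}$. The constant depends on $c$ only through a bound for $\|c\|_\infty$.

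We pass to boundary controls by the standard extension of the domain. Form $\tilde\Omega\supset\Omega$ by pushing out a small piece of $\Gamma_0$. Choose a ball $\omega$ with closure in $\tilde\Omega\setminus\overline\Omega$, and extend $c$ by zero. Let $w_1$ be the uncontrolled solution in $\Omega$ with $w_1(s)=\xi$. Put $s_1=(s+s')/2$, and let $\rho(t)$ be smooth, equal to $1$ near $s$ and to $0$ for $t\ge s_1$. Solve

$$\tilde w_t=\Delta\tilde w+c\tilde w-\rho'\chi_\Omega w_1+\chi_\omega g\ \text{ in }\tilde\Omega,\qquad\partial_\nu\tilde w=0,\qquad\tilde w(s)=0.$$

Here $g=0$ before $s_1$, and afterwards $g$ is chosen so that $\tilde w(s')=0$ and $\|g\|_{L^2}\le C\|\xi\|$.

Away from $\omega$ the source is bounded by $C\|\xi\|$. Local parabolic $L^p$ estimates, with $p$ large, give $|\nabla\tilde w|\le C\|\xi\|$ on $[s,s']\times\overline\Omega$. The function $w=\rho w_1+\tilde w$ solves $w_t=\Delta w+cw$ in $\Omega$ and goes from $\xi$ to $0$. Its normal derivative vanishes off $\Gamma_0$ and is bounded by $C\|\xi\|$. This is (d). ∎

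**6. A semilinear system with scalar control.** We now specialize (5.1) to

$$y_t=y_{xx}+f(y)\quad(0<x<\pi),\qquad y_x(t,0)=0,\quad y_x(t,\pi)=u(t),\quad|u(t)|\le r. \tag{6.1}$$

**Theorem 6.1.** *Let $f\in C^1(\mathbb R)$ satisfy $f(\sigma y)=\sigma^kf(y)$ for all $\sigma>0$, where $k>1$. Let $Y=\{0\}$, $\zeta\neq0$, and $0,\zeta\in\operatorname{Int}M$. Then for every $r>0$, every time optimal control has a multiplier.*

The convex combination used in case (ii) will be replaced by the scaling symmetry of (6.1). Scaling turns an interior value of $y_x$ into a control, so we need a sharp bound for $y_x$.

Differentiate (2.2) in $x$. Since $\|\partial_xS(t)\|\le Ct^{-1/2}$, the first two terms give continuous functions on $[0,\pi]$. The third gives the bounded solution of the heat equation with zero initial value and boundary values $0$ and $u$. Up to a continuous function, it equals

$$\int_0^t\frac{\pi-x}{\sqrt{4\pi}\,\tau^{3/2}}\,e^{-(\pi-x)^2/4\tau}\,u(t-\tau)\,d\tau. \tag{6.2}$$

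Thus $q=y_x$ is bounded away from the initial time, in terms of bounds for $y$ and $u$. It is bounded up to the initial time if the initial state is Lipschitz. It solves

$$q_t=q_{xx}+f'(y)q,\qquad q(t,0)=0,\quad q(t,\pi)=u(t), \tag{6.3}$$

and the comparison principle applies.

As $x\to\pi$, the kernel in (6.2) is an approximate identity with an integrable decreasing majorant. Hence, at any Lebesgue point $a$ of $u$, we have $y(a)\in C^1[0,\pi]$ and $y_x(a,\pi)=u(a)$.

Put $\psi(x)=\cos((\pi-x)/4)$. Then $\psi''=-\psi/16$, $\psi(\pi)=1$, and $2^{-1/2}\le\psi\le1$ on $[0,2\pi]$.

**Lemma 6.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\tau\le1$, and let $q$ be a bounded solution of (6.3) on $[s,s']$ with $|f'(y)|\le1/16$ and $|u|\le r$. If*

$$\int_0^\pi\big(|q(s,x)|-r/5\big)^+dx<c_0r\sqrt\tau, \tag{6.4}$$

*then $|q(t,x)|\le r\psi(x)$ for $s+\tau/4\le t\le s'$.*

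*Proof.* Let $S_D$ be the Dirichlet heat semigroup, and let $g$ be the integrand in (6.4). The function $r\psi-|q|$ is a supersolution for $\partial_t-\partial_x^2-1/16$ with nonnegative boundary values. At time $s$ it is at least $r/2-g$. Hence

$$r\psi-|q(t)|\ge e^{(t-s)/16}S_D(t-s)(r/2-g).$$

Let $d(x)=\min\{1,\,x/\sqrt\tau,\,(\pi-x)/\sqrt\tau\}$. The standard bounds for the Dirichlet kernel give

$$S_D(\tau/4)1\ge c\,d,\qquad S_D(\tau/4)g\le C\tau^{-1/2}\|g\|_{L^1}\,d .$$

With $c_0=c/(2C)$, the function $S_D(t-s)(r/2-g)$ is nonnegative at $t=s+\tau/4$, and therefore at all later times. ∎

**Lemma 6.3.** *Let $\bar y$ be a trajectory of (6.1) with $\bar y(\bar t)=0$. Then, as $\tau\to0$,*

$$\int_0^\pi\big(|\bar y_x(\bar t-\tau,x)|-r/5\big)^+dx=o(\sqrt\tau).$$

*Proof.* The function $q=\bar y_x$ is bounded near $\bar t$. So it suffices to show that, for each $\delta>0$ and all small $\tau$, we have $|q(\bar t-\tau,x)|\le r/5$ whenever $\pi-x\ge\delta\sqrt\tau$. Suppose this fails at points $(\tau_n,x_n)$ with $\tau_n\to0$. Extend $q$ as an odd function of $x$ and put

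$$q_n(t,x)=q(\bar t+\tau_nt,\ x_n+\sqrt{\tau_n}\,x).$$

These functions are uniformly bounded, vanish at $t=0$, and solve heat equations with potentials $O(\tau_n)$. By interior estimates, a subsequence converges locally uniformly in $t\le0$, $x<\delta$. The limit is a bounded solution of the heat equation which vanishes at $t=0$ but not at $(-1,0)$.

By the backward uniqueness theorem of [5], a bounded smooth solution of the heat equation in a half-space that vanishes at the final time vanishes identically, whatever its boundary values. Applied in $x<\delta/2$, this gives a contradiction. ∎

*Proof of Theorem 6.1.* Assumptions (a)–(d) were verified in Section 5. Suppose $\bar u$ has no multiplier.

Since $f'(0)=0$, there is $\delta_1>0$ such that $|f'|\le1/16$ on $[-\delta_1,\delta_1]$ and $M$ contains the ball $\|y\|\le\delta_1$. By Lemma 6.3, we can fix $\tau\le1$ so small that $s=\bar t-\tau>t_0$, that $\|\bar y(t)\|\le\delta_1/2$ on $[s,\bar t]$, and that $\bar y_x$ satisfies (6.4). Choose a Lebesgue point $a\in(\bar t-\tau/2,\bar t)$ of $\bar u$, and put $\beta=2/(k-1)$. Apply Lemma 3.4 with $U=[-r,r]$ and

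$$\varepsilon=1,\qquad\eta=3\bar t,\qquad\xi(x)=\beta\bar y(a,x)+x\bar y_x(a,x).$$

The functions $\partial_xy_h(\theta s,\cdot)$ are uniformly bounded, and they are equicontinuous on compact subsets of $(0,\pi)$ by interior estimates. Since $y_h(\theta s)\to\bar y(s)$, they converge pointwise to $\bar y_x(s,\cdot)$. Hence they satisfy (6.4) for small $h$. Also $\theta(a-s)\ge\tau/4$. By Lemma 6.2, the state $g_h=y_h(\theta a)$ satisfies

$$|g_h'|\le r\psi. \tag{6.5}$$

Extend $g_h$ and $g=\bar y(a)$ continuously to $[0,2\pi]$ by giving both the derivative $\bar u(a)\psi$ on $[\pi,2\pi]$. Then (6.5) persists and $g\in C^1[0,2\pi]$. Moreover $g_h=g+hW(a)+o(h)$ uniformly, where $W(a)$ is continued as a constant. With $\sigma=1-h$ it follows that

$$\varphi_h(x):=\sigma^{-\beta}g_h(x/\sigma)=g_h(x)+h\xi(x)+o(h)\quad\text{uniformly on }[0,\pi].$$

Lemma 3.4 gives a trajectory $\tilde y_h$ on $[a,\bar t]$ from $\varphi_h$ to $0$, with control bounded by $(1+h)r$ and with $|\tilde y_h|\le\delta_1$.

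Let $\Psi(x)=\sigma^{-\beta-1}r\psi(x/\sigma)$. This function is positive and satisfies $-\Psi''\ge\Psi/16$. By (6.5), $|\varphi_h'|\le\Psi$. For small $h$ we also have

$$\Psi(\pi)=r\big(1+(\beta+1)h+O(h^2)\big)\ge(1+h)r .$$

Comparison in (6.3) gives $|\partial_x\tilde y_h|\le\Psi$. In particular,

$$|\partial_x\tilde y_h(t,\sigma\pi)|\le\sigma^{-\beta-1}r. \tag{6.6}$$

Now define

$$\hat y(t,x)=\sigma^\beta\tilde y_h(a+\sigma^2t,\ \sigma x),\qquad0\le t\le(\bar t-a)/\sigma^2,\quad0\le x\le\pi .$$

Since $\beta k=\beta+2$, this function solves (6.1), and by (6.6) its control is bounded by $r$. It goes from $g_h$ to $0$. It stays in $M$, because $|\hat y|\le\delta_1$. Thus $y_h$ followed by $\hat y$ is feasible for $P(r)$. Its duration is

$$a-3\bar th+(\bar t-a)\big(1+2h+O(h^2)\big)<\bar t$$

for small $h$, a contradiction. ∎

We obtain a nonlinear counterpart of the result on switching points in [6, Theorem 5.2].

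**Corollary 6.4.** *Consider (6.1) with $M=E$. Any optimal control that has a multiplier takes, after modification on a null set, only the values $\pm r$, and switches finitely many times in each interval $[0,s]$, $s<\bar t$. This applies for every $r$ under the hypotheses of Theorem 6.1. For arbitrary $f\in C^1$ and $Y$, it applies for almost every $r$.*

*Proof.* Here $\mu=0$. So $z$ is a nontrivial solution of $-z_t=z_{xx}+f'(\bar y)z$ with homogeneous Neumann conditions, bounded away from $\bar t$, and $B^*z(t)=z(t,\pi)$.

By Angenent's theorem [1, Theorem C], such a solution has finitely many zeros in $[0,\pi]$ at each time. As $t$ decreases their number does not increase, and it drops strictly at each multiple zero. Every zero at $x=\pi$ is multiple. Hence $z(\cdot,\pi)$ has finitely many zeros in $[0,s]$, and (5.2) completes the proof. ∎

**7. Scalar control with a fixed profile.** The question in [6, Remark 10.2] concerns

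$$y_t=y_{xx}+f(y)+b(x)u(t),\qquad y(t,0)=y(t,\pi)=0,\qquad|u(t)|\le r, \tag{7.1}$$

in $E=C_0[0,\pi]$. Let $b\in E$ have sine coefficients $b_n\ne0$ with $\log|b_n|=o(n^2)$.

On any interval $(0,\tau)$, the functions $e^{-n^2t}$ have a biorthogonal sequence with supremum norms at most $Ce^{Cn}$ [6, (8.6)]. The moment method therefore gives null controllability in any time, with bounded controls, when $f=0$. Let $K$ be the operator of [6, (8.7)]. Every $g\in D(K)$ is reached from $0$ by a control of norm at most $C\|Kg\|$ [6, (8.9)]. Multiplication by $e^{ct}$ extends both facts to $f(y)=cy$.

**Theorem 7.1.** *Let $f\in C^1(\mathbb R)$ satisfy $f(y)=cy$ for $|y|\le\delta$. Let $Y=\{y_1\}$, where $y_1\in D(K)$ and $\|y_1\|<\delta$; for instance, $y_1=0$. Let $\zeta\ne y_1$, both in $\operatorname{Int}M$. Then for every $r$, every time optimal control for (7.1) has a multiplier.*

*Proof.* For $t$ near $\bar t$ and $e$ small we have $Q_e=cI$, so (d) holds. The argument of Remark 4.2, applied to $A+cI$, gives condition (ii). ∎

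**Example 7.2.** The exceptional bound in Corollary 3.2 can occur. In (7.1) take $f=0$, $\zeta=0$, $M=E$ and $r=1$. We construct numbers $1=\tau_0>\tau_1>\cdots\to0$ and put

$$\bar u(t)=1\quad(1<t<2),\qquad\bar u(1-\tau)=(-1)^j\quad(\tau_{j+1}<\tau<\tau_j).$$

Let $\tau_1=1/2$, and suppose $\tau_1,\dots,\tau_j$ are chosen. A nonzero linear combination of $j+1$ real exponentials has at most $j$ real zeros, counted with multiplicity. So some combination $P_j$ of $e^{-n^2\tau}$, $1\le n\le j+1$, has simple zeros at $\tau_1,\dots,\tau_j$, has no other zeros, and satisfies $P_j(1)>0$.

Let $D_j$ be the set of points of $[\tau_j,1]$ at distance at least $2^{-j}$ from these zeros, and let $m_j=\min_{D_j}|P_j|>0$. Choose $0<\tau_{j+1}<\tau_j/2$ so that

$$2\int_0^{\tau_{j+1}}|P_j|\,d\tau\le m_j/j .$$

Take $Y=\{\bar y(2)\}$. Suppose a control $u$ with $|u|\le1$ reaches this point at time $2$. Then $v=u-\bar u$ satisfies

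$$v\bar u\le0,\qquad|v|\le2,\qquad\int_0^2e^{-n^2(2-t)}v(t)\,dt=0\quad(n\ge1).$$

Since $v\le0$ on $(1,2)$, we have $e^{-n^2(1-\delta)}\int_{1+\delta}^2|v|\le2e^{-n^2}$ for $0<\delta<1$. Letting $n\to\infty$ shows that $v=0$ on $(1,2)$.

Hence $g(\tau)=v(1-\tau)$ is orthogonal to $P_j$ on $(0,1)$. Also $gP_j\le0$ on $(\tau_{j+1},1)$. Therefore

$$m_j\int_{D_j}|g|\le\Big|\int_0^{\tau_{j+1}}gP_j\Big|\le m_j/j .$$

The measure of $D_j$ tends to $1$, so $g=0$ and $u=\bar u$. A control reaching $Y$ before time $2$ could be preceded by the zero control, contradicting this uniqueness. Thus $\bar u$ is time optimal.

Suppose $\bar u$ has a multiplier. For $1<t'<2$ and $0\le t<t'$,

$$B^*z(t)=\sum_nb_n\langle z(t'),\sin nx\rangle\,e^{-n^2(t'-t)} .$$

This function is analytic. By (3.1) it vanishes at the points $1-\tau_j$, $j\ge1$, which accumulate at $1$. So it vanishes identically, and all its coefficients are zero. Since $b_n\ne0$, we get $z(t')=0$ for every such $t'$. Hence $z=0$, a contradiction.

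**8. Final observations.**

**Remark 8.1.** Theorem 3.1 gives no transversality condition, and it requires null controllability in short time. It therefore does not contain the set target case of [6, Theorem 3.1], where the size of $Y$ can replace controllability.

**Remark 8.2.** For (7.1) with general $f$ we cannot verify (d), so the question in [6, Remark 10.2] remains open in that generality. For (6.1) with target zero, we do not know whether exceptional bounds exist when $f$ is neither homogeneous nor linear near zero.
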